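# Conditional Structural Maxent Models: The Cost of $c$ Classes Is $\log\log c$

Claude

*Autonomous unpublished manuscript*

## Abstract

For density estimation, Structural Maxent models satisfy an oracle inequality: their excess log-loss is at most $\Delta$, the best trade-off between approximation error and a Rademacher-weighted $L_1$-norm. We ask whether the conditional models used for classification with $c$ classes satisfy it too. For arbitrary feature families, with penalties set by their worst-case Rademacher complexities, we prove that the excess log-loss is at most $\max\{\Delta,\Delta^2\log(e+\log c)\}$. The inequality thus holds unchanged until $\Delta$ reaches the order of $1/\log\log c$. Earlier bounds for general families lose powers of $\log c$ and of the logarithm of the sample size in the leading term. We also prove a matching lower bound, which shows that the excess log-loss can tend to infinity while $\Delta$ tends to zero. The upper bound rests on a new comparison between true and empirical relative entropies. The lower bound uses features built from Reed–Solomon codes.

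## 1. Introduction

Conditional maximum entropy (Maxent) models, or multinomial logistic regression models, are often used with very large label sets (Berger et al., 1996). In a conditional random field (Lafferty et al., 2001), the labels are sequences, so the logarithm of the number of classes $c$ is proportional to their length. Even a logarithmic dependence on $c$ can then make a learning guarantee uninformative.

Cortes et al. (2015) introduced Structural Maxent models, whose features come from families $H_1,\ldots,H_p$ of different complexities. Their solution $\widehat{\mathbf w}$ minimizes the empirical log-loss plus $\|\mathbf w\|_\beta=\sum_k\beta_k\|\mathbf w_k\|_1$, where $\beta_k$ is determined by the Rademacher complexity of $H_k$. In line with the analysis of Dudík et al. (2007), their Theorem 2 shows that, for density estimation, the true log-loss satisfies with high probability

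$$\mathcal L_{\mathcal D}(\widehat{\mathbf w})\le\inf_{\mathbf w}\big\{\mathcal L_{\mathcal D}(\mathbf w)+2\|\mathbf w\|_\beta\big\}.\tag{1}$$

They also define conditional models and extend their Maxent principle and duality theorem to them. They do not extend (1), and refer instead to the margin bounds of deep boosting, which are linear in $c$ (Kuznetsov et al., 2014). The proof of (1) indeed does not carry over. It uses the cancellation of the log-partition function between the true and empirical losses, and in a conditional model that function depends on the input.

This paper asks whether (1) nevertheless holds for conditional models. Let $\Delta$ be the excess log-loss that (1) allows. We show that the worst-case excess log-loss is of order

$$\Delta+\Delta^2\log\log c,$$

and that (1) itself holds whenever $\Delta\log(e+\log c)\le1$. The data need not follow the model, and we assume nothing about the features beyond bounds on their range and worst-case complexity.

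Several methods are known for reducing the dependence on $c$. Vector contraction inequalities typically give $\sqrt c$ (Maurer, 2016; Cortes et al., 2016; Foster & Rakhlin, 2019). For general families, the best bounds we know use $L_\infty$ covering numbers (Lei et al., 2019; Reeve & Kabán, 2020). For a class whose worst-case Rademacher complexity $\varepsilon$ decays as $m^{-1/2}$ in the sample size $m$, they give an excess loss of order $\varepsilon\log^{3/2}(mc)$. Following Srebro et al. (2010), Reeve & Kabán also compare true and empirical losses multiplicatively, with a remainder of order $\varepsilon^2\log^3(mc)$. Chen et al. (2025) give tail bounds for maximum likelihood in terms of sup-norm covering numbers. Stability gives bounds free of $c$ for $L_2$-regularization and stochastic gradient descent (Shalev-Shwartz et al., 2010; Mustafa et al., 2021), but those arguments do not cover the Structural Maxent objective.

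We first recall the optimization problem and separate the linear part of the loss from its Bregman divergence, as Carmon et al. (2023) do in stochastic convex optimization (Section 2.1). They control the divergence with a covering argument that depends on the dimension. We replace it with a comparison inequality that involves only the Rademacher complexity of the scores (Section 2.2), and derive the generalization bound from it (Section 2.3). Section 3 gives the matching lower bound.

## 2. Conditional Structural Maxent models

Let $\mathcal X$ be the input space and $\mathcal Y$ a set of $c\ge2$ labels. The sample $S$ consists of $m$ independent draws from a distribution $\mathcal D$ over $\mathcal X\times\mathcal Y$. We write $\Pr_S$ and $\mathrm E_S$ for empirical frequencies and averages, $D(\cdot\|\cdot)$ for the relative entropy, and $C$ for absolute constants that may change between occurrences. Logarithms are natural, and we make the usual measurability assumptions. Throughout,

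$$\ell=\log\big(e+\min\{m,\log c\}\big).$$

The worst-case Rademacher complexity of a class $F$ of real functions on $\mathcal X\times\mathcal Y$ is

$$\overline{\mathfrak R}_m(F)=\sup_{z_1,\ldots,z_m\in\mathcal X\times\mathcal Y}\frac1m\,\mathrm E_\sigma\sup_{f\in F}\Big|\sum_{i=1}^m\sigma_if(z_i)\Big|,$$

where the $\sigma_i$ are independent uniform signs. Given a positive prior $\mathsf p_0$, a score function $f$ defines the model $\mathsf p_f[y|x]=\mathsf p_0[y|x]e^{f(x,y)}/Z_f(x)$, where $Z_f(x)$ is the normalizer.

### 2.1. Optimization problem

Let $\mathbf\Phi=(\mathbf\Phi_1,\ldots,\mathbf\Phi_p)$ map $\mathcal X\times\mathcal Y$ to $\mathbb R^N$. The components of $\mathbf\Phi_k$ belong to a family $H_k$ of functions with values in $[-\Lambda,\Lambda]$. None of our bounds depends on $N$. Write $\mathsf p_{\mathbf w}=\mathsf p_{\mathbf w\cdot\mathbf\Phi}$, and let $\mathcal L_{\mathcal D}(\mathbf w)$ and $\mathcal L_S(\mathbf w)$ be the true and empirical means of $-\log\mathsf p_{\mathbf w}[y|x]$. We assume $\mathcal L_{\mathcal D}(0)<\infty$. The conditional Structural Maxent model is given by

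$$\widehat{\mathbf w}\in\operatorname*{argmin}_{\mathbf w\in\mathbb R^N}\ \mathcal L_S(\mathbf w)+\|\mathbf w\|_\beta.\tag{2}$$

With $\mathcal L^*=\inf_{\mathbf w}\mathcal L_{\mathcal D}(\mathbf w)$, the excess log-loss allowed by (1) is

$$\Delta=\inf_{\mathbf w}\big\{\mathcal L_{\mathcal D}(\mathbf w)+2\|\mathbf w\|_\beta\big\}-\mathcal L^*.$$

Fix a reference vector $\mathbf w^\circ$, and let $V_{\mathcal D}(\mathbf w)$ and $V_S(\mathbf w)$ be the true and empirical means of $D(\mathsf p_{\mathbf w^\circ}[\cdot|x]\,\|\,\mathsf p_{\mathbf w}[\cdot|x])$. Expanding the definitions gives

$$\mathcal L_{\mathcal D}(\mathbf w)-\mathcal L_{\mathcal D}(\mathbf w^\circ)=\nabla\mathcal L_{\mathcal D}(\mathbf w^\circ)\cdot(\mathbf w-\mathbf w^\circ)+V_{\mathcal D}(\mathbf w),\tag{3}$$

and the same identity with $S$ in place of $\mathcal D$. The linear term can be treated as in density estimation. The difficulty is to show that $V_{\mathcal D}$ is small whenever $V_S$ is.

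### 2.2. Comparison inequalities

The next two results hold for any class $F$, convex or not, and any positive prior. Let $\mathsf q$ be any conditional distribution, and set $V_f(x)=D(\mathsf q[\cdot|x]\,\|\,\mathsf p_f[\cdot|x])$.

**Theorem 1.** *Let $\overline{\mathfrak R}_m(F)\le\varepsilon$, $\gamma\ge\varepsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in F$ satisfies*

$$\Pr_{\mathcal D}[V_f\ge2\gamma]\le8\Pr_S[V_f>\gamma]+C\frac{\varepsilon^2}{\gamma^2}\Big(\log\frac{e\gamma}{\varepsilon}+\min\{\gamma,\log c\}\Big)+C\frac{\log(2/\delta)}m.$$

The proof is given in Appendix A. Its idea is to describe a model that overfits by a few inputs on which it fails, together with labels *drawn from the model itself*. These labels nearly determine the model on the set where it fails. Yet the information they carry is bounded in terms of the Rademacher complexity, whatever the value of $c$.

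Theorem 1 gives a bound free of $c$ at each scale $\gamma$. When the scales are summed, each dyadic scale between $1$ and $\log c$ contributes $\varepsilon^2$. This is the origin of the factor $\log\log c$.

**Corollary 2.** *Let $\overline{\mathfrak R}_m(F)\le\varepsilon$, and suppose that $V_f\le b\le m\varepsilon$ for all $f\in F$. With probability at least $1-\delta$, every $f\in F$ satisfies*

$$\mathrm E_{\mathcal D}[V_f]\le32\,\mathrm E_S[V_f]+C\Big(\varepsilon+\ell\varepsilon^2+\frac{b\log(2/\delta)}m\Big).$$

For a union of feature families, we use the following form.

**Lemma 3.** *Fix $\mathbf w^\circ$ and $\delta\in(0,1)$. Let $\alpha_k\ge\overline{\mathfrak R}_m(H_k)+\Lambda\sqrt{\log(2p/\delta)/m}$ and $\|\mathbf u\|_\alpha=\sum_k\alpha_k\|\mathbf u_k\|_1$.*

*(a) With probability at least $1-\delta/4$, for all $\mathbf u$,*
$$\big|(\nabla\mathcal L_S(\mathbf w^\circ)-\nabla\mathcal L_{\mathcal D}(\mathbf w^\circ))\cdot\mathbf u\big|\le4\|\mathbf u\|_\alpha.$$

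*(b) There is an absolute constant $C_1$ such that, with probability at least $1-\delta/2$, for all $\mathbf w$,*
$$V_{\mathcal D}(\mathbf w)\le32V_S(\mathbf w)+C_1\big(\|\mathbf w-\mathbf w^\circ\|_\alpha+\ell\|\mathbf w-\mathbf w^\circ\|_\alpha^2\big).$$

Corollary 2 and Lemma 3 are proven in Appendix B.

### 2.3. Generalization bound

**Theorem 4.** *There is an absolute constant $\kappa$ such that the following holds. Let $\delta\in(0,1)$ and suppose that*

$$\beta_k\ge\kappa\Big(\overline{\mathfrak R}_m(H_k)+\Lambda\sqrt{\tfrac{\log(2p/\delta)}m}\Big)\quad\text{for all }k.\tag{4}$$

*Then, with probability at least $1-\delta$, every solution of (2) satisfies $u:=\|\widehat{\mathbf w}\|_\beta/6\le\Delta$ and*

$$\mathcal L_{\mathcal D}(\widehat{\mathbf w})-\mathcal L^*\ \le\ \Delta+u(\ell u-1)\ \le\ \max\{\Delta,\ \ell\Delta^2\}.$$

*Proof.* For $\lambda\in\{\frac12,\frac{65}{64}\}$, let $\mathbf w_\lambda$ minimize $\mathcal L_{\mathcal D}+\lambda\|\cdot\|_\beta$. A minimizer exists because $\mathcal L_{\mathcal D}$ is continuous and nonnegative. With $\alpha_k=\beta_k/\kappa$, apply Lemma 3(a) at both vectors and Lemma 3(b) at $\mathbf w_{65/64}$. The three events hold together with probability at least $1-\delta$. Choose $\kappa$ so that

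$$(396+3C_1)/\kappa\le1/3,\qquad 9C_1/\kappa^2\le1/36,$$

and set $\eta=4/\kappa\le1/192$.

Write $\rho=\|\widehat{\mathbf w}\|_\beta$, $\rho_\lambda=\|\mathbf w_\lambda\|_\beta$ and $G=\nabla\mathcal L_{\mathcal D}(\mathbf w_\lambda)\cdot(\widehat{\mathbf w}-\mathbf w_\lambda)$, and take $\mathbf w^\circ=\mathbf w_\lambda$ in (3). The optimality of $\widehat{\mathbf w}$ and Lemma 3(a) give

$$G+V_S(\widehat{\mathbf w})\le\rho_\lambda-\rho+\eta(\rho+\rho_\lambda).\tag{5}$$

The first-order optimality condition for $\mathbf w_\lambda$ gives $G\ge\lambda(\rho_\lambda-\rho)$. Hence

$$0\le V_S(\widehat{\mathbf w})\le(\lambda-1)(\rho-\rho_\lambda)+\eta(\rho+\rho_\lambda).\tag{6}$$

For $\lambda=\frac12$, (6) implies $\rho\le3\rho_\lambda$. Since $\rho_\lambda/2\le\mathcal L_{\mathcal D}(\mathbf w_\lambda)-\mathcal L^*+\rho_\lambda/2\le\Delta$, we obtain $u\le\Delta$.

For $\lambda=\frac{65}{64}$, (6) implies $\rho_\lambda\le2\rho$, so that $\|\widehat{\mathbf w}-\mathbf w_\lambda\|_\alpha\le3\rho/\kappa$. By (3), Lemma 3(b), (5) and (6),

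$$\begin{aligned}
\mathcal L_{\mathcal D}(\widehat{\mathbf w})-\mathcal L_{\mathcal D}(\mathbf w_\lambda)
&\le\big(G+V_S(\widehat{\mathbf w})\big)+32V_S(\widehat{\mathbf w})+\frac{3C_1\rho}\kappa+\frac{9C_1\ell\rho^2}{\kappa^2}\\
&\le\frac{\rho_\lambda-\rho}2+99\eta\rho+\frac{3C_1\rho}\kappa+\frac{9C_1\ell\rho^2}{\kappa^2}\\
&\le\frac{\rho_\lambda}2-u+\ell u^2.
\end{aligned}$$

The definition of $\mathbf w_\lambda$ gives $\mathcal L_{\mathcal D}(\mathbf w_\lambda)+\rho_\lambda/2\le\mathcal L^*+\Delta$, which proves the first inequality. The second holds because the convex function $u\mapsto u(\ell u-1)$ attains its maximum over $[0,\Delta]$ at an endpoint. □

In particular, on the event of the theorem, (1) holds whenever $\|\widehat{\mathbf w}\|_\beta\le6/\ell$, a condition that can be checked after training. Since $\ell\le\log(e+m)$, the theorem also gives a bound with no dependence on $c$.

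Condition (4) differs from the choice of $\beta_k$ in the density estimation theorem in two ways. It uses worst-case rather than distribution-dependent complexities, and its constant is large and not optimized. Its form is the one used in the experiments of Cortes et al. (2015): a multiple of a distribution-free complexity bound, plus a constant.

## 3. Lower bound

We now show that the term $\ell\Delta^2$ is necessary, already with a single feature family.

**Theorem 5.** *For all sufficiently large $c$ and all $m$ with $(\log c)^{7/4}\le m\le(\log c)^3$, there is a problem with $c$ classes, a uniform prior and one feature family $H$, with $\Lambda=2$, $\overline{\mathfrak R}_m(H)\le25/\sqrt m$ and $\mathcal L^*=0$, that has the following property. For every $\beta\in[1/m,1/4]$, we have $\Delta\le3\beta\log c$, problem (2) has a unique solution, and with probability at least $0.99$,*

$$\mathcal L_{\mathcal D}(\widehat{\mathbf w})\ge\frac{(\log c)^2\log\log c}{Cm}.$$

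### 3.1. Construction

We use features that behave well on the sample and favor a wrong label elsewhere. This device is known from lower bounds for multi-class learning (Daniely et al., 2015) and for stochastic convex optimization (Shalev-Shwartz et al., 2010; Feldman, 2016; Burla & Livni, 2026). We use it at $K\asymp\log\log c$ scales at once. Independent scales would raise the complexity by a factor of order $\sqrt K$ and cancel the gain, so we tie them together with error-correcting codes.

**Inputs.** Let $K$ be the largest integer such that $n=64^K$ satisfies $2^{4n}\le c$. Then $c<2^{256n}$. Let $\mathcal X$ have $m$ points, let the input be uniform, and let the true label always be $0$. For each *level* $j\in\{K+1,\ldots,2K\}$, choose a set $X_j\subset\mathcal X$ of $n4^j$ points and divide it into $16^j$ *blocks* of $n_j=n4^{-j}$ points. These sets can be taken disjoint, since their total size is at most $2n^{5/3}\le m$. Identify $\{0,1\}^{2n_j}$ with a set $Y_j$ of nonzero labels.

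**Codes.** Over a field with at least $t$ elements, the code of Reed & Solomon (1960) maps $k\le t$ symbols to $t$ symbols so that distinct codewords agree in fewer than $k$ positions. For levels $l<j$ and $d=j-l$, take symbols of $n_j2^{-d}$ bits, $t=16^j$ and $k=16^j2^{-d}$. The field has at least $2^{2^K}\ge t$ elements once $K\ge6$. A message has exactly $|X_l|$ bits, and a codeword has one symbol for each block of level $j$.

For $U\subseteq\mathcal X$ and a block $v$ of level $j$, define $\chi_v(U)\in Y_j$ by concatenating:

- the indicator string of $U\cap v$;
- for each level $l<j$, the symbol at position $v$ of the encoding of $U\cap X_l$;
- zeros, up to length $2n_j$.

The distance of the codes gives, for $l<j$,

$$U\cap X_l\ne U'\cap X_l\ \Longrightarrow\ \chi_v(U)=\chi_v(U')\text{ for at most a fraction }2^{-(j-l)}\text{ of the blocks }v\text{ of level }j.\tag{7}$$

**Features.** The family $H$ has one feature $h_U$ for each $U\subseteq\mathcal X$, and $\mathbf\Phi$ lists all of them. For every $x$, let

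$$h_U(x,0)=1+\frac1m\Big(1_{x\in U}-\frac{|U|}{2m}\Big).$$

For $x$ in a block $v$ of level $j$ and $y\in Y_j$, let

$$h_U(x,y)=1-4^{-j}+2\cdot4^{-j}\,1_{y=\chi_v(U)}\,1_{x\notin U}.$$

All other values are zero. Appendix C proves Theorem 5 for this problem.

### 3.2. Exact order of the excess log-loss

Fix $\delta\in(0,1/2]$. Let $\mathcal E(a,c)$ be the smallest bound on $\mathcal L_{\mathcal D}(\widehat{\mathbf w})-\mathcal L^*$ that holds with probability at least $1-\delta$ for all problems with $c$ classes, all sample sizes and all penalties satisfying (4), whenever $\Delta\le a$.

**Corollary 6.** *For sufficiently large $c$ and all $0<a\le(\log c)^{1/8}$,*

$$\mathcal E(a,c)=\Theta\big(a+a^2\log\log c\big),$$

*with constants depending only on $\delta$.*

*Proof.* The upper bound is Theorem 4. For the lower bound, let $\kappa'=\kappa(25+2\sqrt{\log(2/\delta)})$ and $\beta=\kappa'/\sqrt m$. This choice satisfies (4), with $\Lambda=2$, in both examples below.

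First take $m$ large, a uniform prior, a single input and the single feature $\frac\beta31_{y=0}$. Let $\mathcal D$ be a Gibbs distribution whose relative entropy to the prior is $a$. The derivatives of $\mathcal L_S$ and $\mathcal L_{\mathcal D}$ are at most $\beta/3$ in absolute value. Thus $\widehat{\mathbf w}=0$, and the excess log-loss equals $\Delta=a$.

The quadratic term matters only when $a\ge1/\log\log c$. In that case $m=\lceil(3\kappa'\log c/a)^2\rceil$ and $\beta$ lie in the ranges of Theorem 5. That theorem gives $\Delta\le a$ and an excess log-loss of at least $a^2\log\log c/(18C\kappa'^2)$. □

For example, with $a=(\log\log c)^{-1/4}$, inequality (1) would promise a vanishing excess log-loss, while the actual excess tends to infinity with $c$.

## 4. Conclusion

With penalties set by worst-case complexities, the oracle inequality of Structural Maxent extends to conditional models up to $\Delta\asymp1/\log\log c$, and this threshold is sharp. Beyond it, the worst-case excess log-loss is of order $\Delta^2\log\log c$, over the range of Corollary 6. The family in our lower bound is designed for the purpose, and we do not know whether the factor $\log\log c$ occurs for the families of all decision trees or monomials of a given size.

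## A. Tail comparison

The proof of Theorem 1 draws on three known ideas: the symmetry between a parameter and a draw from its posterior (Nishimori, 2001), the expression of mutual information as a cumulative prediction risk (Haussler & Opper, 1997), and the measurement of information about the signs of a double sample (Steinke & Zakynthinou, 2020). For binary voting classifiers, Høgsgaard (2026) combines a ghost sample with Rademacher complexity to obtain a margin bound analogous to the term $(\varepsilon/\gamma)^2\log(e\gamma/\varepsilon)$.

### A.1. Preliminaries

We use symmetrization, Hoeffding's lemma, McDiarmid's inequality, the sub-Gaussian maximal inequality and the variational formula for the relative entropy in their standard forms (Boucheron et al., 2013). We also use the contraction inequality (Ledoux & Talagrand, 1991): for $L$-Lipschitz functions $\varphi_i$ and a bounded set of vectors $a$,
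$$\mathrm E\sup_a\sum_i\sigma_i\varphi_i(a_i)\le L\,\mathrm E\sup_a\sum_i\sigma_ia_i.$$

Let $r_t=t\,\overline{\mathfrak R}_t(F)$ and $B=2\varepsilon\sqrt m$. Then

$$r_t\le B\sqrt t\qquad(1\le t\le m).\tag{8}$$

To see this, repeat each of $t$ points $k=\lfloor m/t\rfloor\ge m/(2t)$ times. A sum of $k$ signs has mean absolute value at least $\sqrt{k/2}$ (Szarek, 1976), so Jensen's inequality gives $r_m\ge r_{kt}\ge\sqrt{k/2}\,r_t$.

Write $\langle\mu,g\rangle_x=\sum_y\mu[y|x]g(x,y)$. For any conditional distributions $\mu_i$ and inputs $x_i$, Jensen's inequality also gives

$$\mathrm E\sup_{g\in F}\Big|\sum_{i=1}^t\sigma_i\langle\mu_i,g\rangle_{x_i}\Big|\le r_t.\tag{9}$$

Let $D_x(f\|g)=D(\mathsf p_f[\cdot|x]\,\|\,\mathsf p_g[\cdot|x])$. The log-partition functions cancel in the following two identities:

$$D_x(f\|g)+D_x(g\|f)=\langle\mathsf p_f-\mathsf p_g,f-g\rangle_x,\tag{10}$$

$$V_g(x)-D_x(f\|g)=V_f(x)+\langle\mathsf p_f-\mathsf q,g-f\rangle_x.\tag{11}$$

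Finally, for $f,g\in F$ we have $|\log\mathsf p_f-\log\mathsf p_g|\le2\|f-g\|_\infty\le4r_1$, so

$$D_x(f\|g)\le4B,\qquad|V_f(x)-V_g(x)|\le4B.\tag{12}$$

### A.2. Labels drawn from the model

**Lemma 7.** *Let $\theta$ be a random variable with finite range, each value of which specifies a function $f_\theta\in F$ and a distribution $\nu_\theta$ on a finite set of inputs. Let $1\le t\le m/2$. Given $\theta$, draw independent pairs $(x_i,y_i)$, $i\le2t$, with $x_i\sim\nu_\theta$ and $y_i\sim\mathsf p_{f_\theta}[\cdot|x_i]$. For $0\le s\le t$, let $M_s=(x_1,\ldots,x_{2t},y_1,\ldots,y_s)$, and let $\theta'$ be a conditionally independent copy of $\theta$ given $M_s$. Then*

$$\mathrm E\Big[\frac1{2t}\sum_{i=1}^{2t}D_{x_i}(f_{\theta'}\|f_\theta)\Big]\le\frac{4B}{\sqrt{\max\{s,1\}}}.\tag{13}$$

*Furthermore, the conditional mutual information satisfies*

$$I(\theta;y_1,\ldots,y_t\mid x_1,\ldots,x_{2t})\le\min\{16B\sqrt t,\ t\log c\}.\tag{14}$$

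*Proof.* For $s=0$, (13) follows from (12). Let $s\ge1$, $f=f_\theta$ and $f'=f_{\theta'}$. Define

$$Pg=\frac1{2t}\sum_{i\le2t}\langle\mathsf p_f,g\rangle_{x_i},\qquad\widehat Pg=\frac1s\sum_{i\le s}g(x_i,y_i),$$

and define $P'$ like $P$, with $f'$ in place of $f$. By (10), the average of $D_{x_i}(f\|f')+D_{x_i}(f'\|f)$ over $i\le 2t$ equals

$$(P-\widehat P)(f-f')+(P'-\widehat P)(f'-f).$$

The triples $(\theta,M_s,\theta')$ and $(\theta',M_s,\theta)$ have the same law. The left side of (13) is therefore $\mathrm E[(P-\widehat P)(f-f')]$.

Given $\theta$, both $Pg$ and $\widehat Pg$ are averages of i.i.d. terms with mean $\overline Pg=\mathrm E_{x\sim\nu_\theta}\langle\mathsf p_f,g\rangle_x$. Thus $\mathrm E[(P-\widehat P)f]=0$. By symmetrization, (8) and (9),

$$\mathrm E[(\widehat P-P)f']\le\mathrm E\sup_{g\in F}(\widehat P-\overline P)g+\mathrm E\sup_{g\in F}(\overline P-P)g\le\frac{2r_s}s+\frac{2r_{2t}}{2t}\le\frac{4B}{\sqrt s}.$$

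This proves (13).

Now let $s<t$. The law of $y_{s+1}$ given $M_s$ is the posterior mean of $\mathsf p_{f'}[\cdot|x_{s+1}]$. By the convexity of the relative entropy and the symmetry above,

$$I(\theta;y_{s+1}\mid M_s)\le\mathrm E[D_{x_{s+1}}(f\|f')]=\mathrm E[D_{x_{s+1}}(f'\|f)].$$

The $2t-s\ge t$ unlabeled inputs are exchangeable, so they contribute equally to (13). All terms there are nonnegative. The last expectation is thus at most $8B/\sqrt{\max\{s,1\}}$. Summing over $s=0,\ldots,t-1$ with the chain rule gives $16B\sqrt t$. The bound $t\log c$ holds because each label has entropy at most $\log c$. □

### A.3. Double sample

Fix $m$ pairs of inputs $(x_i^{+1},x_i^{-1})$, and regard these $2m$ points as distinct even if some coincide. For $\sigma\in\{\pm1\}^m$, call the points $x_i^{\sigma_i}$ *test points* and the others *training points*. Let $A_k$ be the set of $\sigma$ for which some $f\in F$ has $V_f\ge2\gamma$ on at least $k$ test points and $V_f>\gamma$ on at most $k/8$ training points.

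If $\gamma>64B$, set $k_0=1$. Otherwise, set

$$t=\lceil(64B/\gamma)^2\rceil,\qquad k_0=32t\log\frac{2m}t+16\min\{16B\sqrt t,\ t\log c\}.$$

**Lemma 8.** *Suppose that $\gamma>64B$ or $t\le m/2$. Then $2^{-m}|A_k|\le e^{-k/16}$ for every integer $k\ge k_0$.*

*Proof.* Assume $A_k\ne\emptyset$. For each $\sigma\in A_k$, fix a witness $f_\sigma$ and a set $T_\sigma$ of exactly $k$ test points on which $V_{f_\sigma}\ge2\gamma$. Let $\theta$ be uniform on $A_k$. We construct a random variable $\theta'$ with values in $A_k$ such that

$$I(\theta;\theta')\le k/16,\qquad\mathrm E\,\big|\{x\in T_{\theta'}:V_{f_\theta}(x)>\gamma\}\big|\ge7k/8.\tag{15}$$

If $\gamma>64B$, an independent copy of $\theta$ satisfies (15), by (12). Otherwise, apply Lemma 7 with $\nu_\theta$ uniform on $T_\theta$ and $s=t$.

Comparing $\nu_\theta$ with the uniform distribution on all $2m$ points gives $I(\theta;x_1,\ldots,x_{2t})\le2t\log(2m/k)$. Since $k\ge k_0\ge t$, data processing and (14) yield $I(\theta;\theta')\le I(\theta;M_t)\le k_0/16$. This is the first part of (15).

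For the second part, write $f=f_\theta$ and $f'=f_{\theta'}$. Let $\varphi(v)=\min\{1,\max\{0,v/\gamma-1\}\}$, and define for $g\in F$

$$\phi_g(x)=\varphi\big(V_g(x)-D_x(f'\|g)\big).$$

By (11), for fixed $\theta'$ and $x$, this is a $(1/\gamma)$-Lipschitz function of $\langle\mathsf p_{f'}-\mathsf q,g\rangle_x$. The pair $(\theta',M_t)$ has the same law as $(\theta,M_t)$, so given $\theta'$ the $x_i$ are i.i.d. uniform on $T_{\theta'}$. Symmetrization, contraction, (8) and (9) give

$$\mathrm E\sup_{g\in F}\Big[\frac1{2t}\sum_{i\le2t}\phi_g(x_i)-\frac1k\sum_{x\in T_{\theta'}}\phi_g(x)\Big]\le\frac2\gamma\cdot\frac{2r_{2t}}{2t}\le\frac{4B}{\gamma\sqrt t}.$$

Each $x_i$ also lies in $T_\theta$. Hence $V_f(x_i)\ge2\gamma$ and $\phi_f(x_i)\ge1-D_{x_i}(f'\|f)/\gamma$. Taking $g=f$ and using (13),

$$\mathrm E\Big[\frac1k\sum_{x\in T_{\theta'}}\phi_f(x)\Big]\ge1-\frac{8B}{\gamma\sqrt t}\ge\frac78.$$

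Since $\phi_f(x)\le1_{V_f(x)>\gamma}$, this proves (15).

At most $k/8$ training points of $\theta$ have $V_{f_\theta}>\gamma$. By (15), on average at least $3k/4$ points of $T_{\theta'}$ are therefore test points of $\theta$. Let $Z=\sum_i\theta_i\theta_i'$, where the sum runs over the $k$ pairs that meet $T_{\theta'}$. Then $\mathrm E[Z]\ge k/2$.

If $\theta'$ is fixed and $\theta$ is replaced by uniform signs, the mean of $e^{Z/2}$ is at most $e^{k/8}$. The variational formula for the relative entropy thus gives

$$\frac k8\le\frac{\mathrm E[Z]}2-\frac k8\le\mathrm E\,D\big(\mathrm{law}(\theta\mid\theta')\,\big\|\,\mathrm{Unif}\{\pm1\}^m\big)=I(\theta;\theta')+\log\frac{2^m}{|A_k|}.$$

The first part of (15) completes the proof. □

*Proof of Theorem 1.* If $\gamma\le64B$, then $m\varepsilon^2/\gamma^2\le t\le2^{15}m\varepsilon^2/\gamma^2$. If moreover $t>m/2$, the claimed bound exceeds one for $C\ge2^{16}$. We may therefore assume that Lemma 8 applies. Using also $B\sqrt t\le\gamma t/64$, we have

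$$k_0\le1+Cm\frac{\varepsilon^2}{\gamma^2}\Big(\log\frac{e\gamma}\varepsilon+\min\{\gamma,\log c\}\Big).$$

Let $E_k$ be the event that some $f$ has $m\Pr_{\mathcal D}[V_f\ge2\gamma]\ge k$ and $m\Pr_S[V_f>\gamma]\le k/8$. A binomial variable whose mean is at least an integer $k$ is at least $k$ with probability at least $1/2$ (Jogdeo & Samuels, 1968). On $E_k$, an independent second sample thus has at least $k$ points with $V_f\ge2\gamma$ with probability at least $1/2$. Swapping points between the two samples at random and applying Lemma 8 gives $\Pr[E_k]\le2e^{-k/16}$ for $k\ge k_0$.

Let $k_1=\lceil\max\{k_0,16\log(34/\delta)\}\rceil$. Then $\sum_{k\ge k_1}\Pr[E_k]\le34e^{-k_1/16}\le\delta$. Suppose that none of these events occurs. For any $f$, the choice $k=\max\{k_1,8m\Pr_S[V_f>\gamma]\}$ shows that $m\Pr_{\mathcal D}[V_f\ge2\gamma]<k$, which is the claim. □

## B. Summation over scales

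*Proof of Corollary 2.* The claim is immediate if $b\le2\varepsilon$. Otherwise, let $\gamma_j=b2^{-j}$ for $1\le j\le J$, where $\gamma_J\in[\varepsilon,2\varepsilon)$. Every $v\in[0,b]$ satisfies

$$v\le4\varepsilon+\sum_j2\gamma_j1_{v\ge2\gamma_j},\qquad\sum_j2\gamma_j1_{v>\gamma_j}\le4v.$$

Apply Theorem 1 at each $\gamma_j$ with confidence parameter $\delta2^{-j}$, multiply by $2\gamma_j$ and sum. This bounds $\mathrm E_{\mathcal D}[V_f]-32\,\mathrm E_S[V_f]$ by

$$4\varepsilon+C\sum_j\frac{\varepsilon^2}{\gamma_j}\log\frac{e\gamma_j}\varepsilon+C\sum_j\frac{\gamma_j\log(2^{j+1}/\delta)}m+C\sum_j\varepsilon^2\min\Big\{1,\frac{\log c}{\gamma_j}\Big\}.$$

The first sum is $O(\varepsilon)$ and the second is $O(b\log(2/\delta)/m)$.

We bound the third sum in two ways. It is at most $\varepsilon^2J\le\varepsilon^2\log_2m$. Alternatively, scales $\gamma_j<1$ occur only if $\varepsilon<1$, and they contribute at most $\varepsilon^2(1+\log_2(1/\varepsilon))\le2\varepsilon$. Scales $\gamma_j\ge1$ contribute $O(\varepsilon^2\log(e+\log c))$. The third sum is therefore $O(\varepsilon+\ell\varepsilon^2)$. □

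*Proof of Lemma 3.* Let $L=\log(2p/\delta)\ge\log2$.

(a) At an example $(x,y)$, the derivative of the loss along a feature $h\in H_k$ is $\langle\mathsf p_{\mathbf w^\circ},h\rangle_x-h(x,y)\in[-2\Lambda,2\Lambda]$. By symmetrization and (9), the largest deviation over $H_k$ between its empirical and true means has expectation at most $4\overline{\mathfrak R}_m(H_k)$. By McDiarmid's inequality, with probability at least $1-\delta/(4p)$ this deviation is at most

$$4\overline{\mathfrak R}_m(H_k)+4\Lambda\sqrt{\log(4p/\delta)/(2m)}\le4\alpha_k.$$

A union bound over $k$ and Hölder's inequality give the claim.

(b) Let $F_s=\{\mathbf u\cdot\mathbf\Phi:\|\mathbf u\|_\alpha\le s\}$. Its members are bounded by $s\sqrt{m/L}$. For fixed points $z_i$, the variable $\sup_{h\in H_k}|\sum_i\sigma_ih(z_i)|/(m\alpha_k)$ has mean at most $1$. By bounded differences, it is sub-Gaussian with variance parameter $1/L$. Hence

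$$\overline{\mathfrak R}_m(F_s)\le s\big(1+\sqrt{2\log p/L}\big)\le3s.$$

Take $\mathsf p_{\mathbf w^\circ}$ both as the prior and as $\mathsf q$. For $s=\|\mathbf w-\mathbf w^\circ\|_\alpha$, the function $f=(\mathbf w-\mathbf w^\circ)\cdot\mathbf\Phi$ lies in $F_s$, and $\mathsf p_f=\mathsf p_{\mathbf w}$. We have $V_f\le2\|f\|_\infty$ and, by Hoeffding's lemma, $V_f\le\|f\|_\infty^2/2$. If $L>m$, the first bound gives $V_f\le2s$. If $s\le1/m$, the second gives $V_f\le s$. The claim holds in both cases.

Now let $L\le m$. For each $j\ge1$, apply Corollary 2 to $F_{s_j}$ with

$$s_j=2^j/m,\qquad\varepsilon=3s_j,\qquad b=2s_j\sqrt{m/L}\le m\varepsilon,\qquad\delta_j=\delta2^{-j-1}.$$

The total failure probability is at most $\delta/2$. Since $\log(2/\delta_j)\le2L+j$ and $j=\log_2(ms_j)\le2\sqrt m+s_j$, we have $b\log(2/\delta_j)/m\le C(s_j+s_j^2)$. For $s>1/m$, choosing $j$ with $s\le s_j<2s$ proves the claim. □

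## C. Analysis of the lower bound

We use the notation of Section 3.1 and assume throughout that $c$ is sufficiently large.

### C.1. Rademacher complexity

**Lemma 9.** *The family $H$ satisfies $\overline{\mathfrak R}_m(H)\le25/\sqrt m$.*

*Proof.* Fix points $z_i=(x_i,y_i)$, $i\le m$. An *atom* is a pair $\omega=(v,y)$, where $v$ is a block of some level $j$ and $y\in Y_j$. Assign $z_i$ to $\omega$ if $x_i\in v$, $y_i=y$, and the bit corresponding to $x_i$ among the first $n_j$ bits of $y$ is zero. Each point is assigned to at most one atom.

Let $g_\omega$ be the square root of the number of points assigned to $\omega$, and let $G_\omega$ be the sum of their signs $\sigma_i$. Then $\|g\|_2\le\sqrt m$ and $\mathrm E\|G\|_2\le\sqrt m$.

Let $\psi_j(U)$ be the vector equal to $4^{-j}$ on the atoms $(v,\chi_v(U))$ of level $j$, and to zero elsewhere. It is a unit vector. The definition of $h_U$ gives

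$$\sum_i\sigma_ih_U(z_i)=R+R_U+2\sum_j\psi_j(U)\cdot G,\tag{16}$$

where $R$ does not depend on $U$, $\mathrm E|R|\le\sqrt m$ and $|R_U|\le1$.

Set $a_d=2^{(1-d)/2}$. For levels $l$ and $j=l+d$ with $d\ge1$, define the list

$$\Gamma_{l,j}=\{U\cap X_l:\ \psi_j(U)\cdot g>a_d\sqrt m\}.$$

It does not depend on the signs. We bound its size $M$ by the argument of Johnson (1962). If $M\ge1$, choose one set $U$ witnessing each entry, and let $\Psi$ be the sum of the corresponding vectors $\psi_j(U)$. By (7), their pairwise inner products are at most $2^{-d}$. The Cauchy–Schwarz inequality then gives

$$M^2a_d^2<\|\Psi\|_2^2\le M+M^22^{-d},$$

so $M<2^d$. Thus $\Gamma_l=\bigcup_{j>l}\Gamma_{l,j}$ has fewer than $2^K$ entries.

Let $l(U)$ be the first level $l$ with $U\cap X_l\notin\Gamma_l$. It exists because $\Gamma_{2K}=\emptyset$. We split the sum over $j$ in (16) into three parts.

*Levels $j<l(U)$.* The vector $\sum_{j<l(U)}\psi_j(U)$ is determined by $l(U)$ and by one entry from each earlier list. It therefore takes at most $K2^{K^2}$ values. Its inner product with $G$ is a sum of signs with coefficients at most $4^{-K}$. By the maximal inequality, the expected supremum of its absolute value is at most

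$$4^{-K}\sqrt{2m\log(2K2^{K^2})}\le\sqrt m.$$

*Level $j=l(U)$.* This term is at most $\|G\|_2$ in absolute value, so it contributes at most $\sqrt m$.

*Levels $j=l(U)+d$ with $d\ge1$.* Here $\psi_j(U)\cdot g\le a_d\sqrt m$, by the definition of $l(U)$. Let $Q=(\sum_{\omega:g_\omega>0}G_\omega^4/g_\omega^2)^{1/2}$, so that $\mathrm E[Q^2]\le3m$. The inequality $|G_\omega|\le\lambda g_\omega+G_\omega^2/(4\lambda g_\omega)$, with $\lambda=a_d^{-1/2}$, gives

$$|\psi_j(U)\cdot G|\le\sqrt{a_d}\,(\sqrt m+Q/4).$$

The right side does not depend on $U$. Since $\sum_{d\ge1}\sqrt{a_d}<6.3$, these levels contribute at most $9.5\sqrt m$ in expectation.

Substituting in (16) gives $\mathrm E\sup_U|\sum_i\sigma_ih_U(z_i)|\le\sqrt m+1+23\sqrt m\le25\sqrt m$. □

### C.2. Solution of the optimization problem

Let $T$ be the set of inputs that occur in $S$, and let $\mathbf e_U$ be the coordinate vector of $h_U$. We show that the unique solution of (2) is $W\mathbf e_T$ for some $W\ge\log c$.

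If $N_x$ denotes the number of occurrences of $x$ in $S$, then

$$\overline h_U:=\mathrm E_S[h_U(x,0)]=1+\frac1{m^2}\sum_{x\in U}\Big(N_x-\frac12\Big).$$

Consequently,

$$0\le\overline h_U\le\overline h_T-\frac1{2m^2}\qquad\text{for all }U\ne T.\tag{17}$$

Moreover, $h_T(x,0)=\overline h_T\in[1,1+1/m]$ for every $x\in T$.

Consider the model $W\mathbf e_T$ with $W\ge\log c\ge4n\log2$. At a point $x\in T\cap X_j$, the total weight of the labels in $Y_j$, relative to that of label $0$, is at most

$$2^{2n_j}e^{-W4^{-j}}\le2^{-2n_j}\le\zeta:=2^{-4^K}.\tag{18}$$

Since $m\le(256\cdot64^K)^3$, we have $\zeta<1/(32m^3)$.

Let $\pi=(c-1)/(c-1+e^{W\overline h_T})$. At each point of $T$, the probability of a nonzero label lies in $[\pi,\pi+\zeta]$. The nonzero labels on which some feature does not vanish have total probability at most $\zeta$. Hence the negative partial derivative $d_U(W)$ of $\mathcal L_S$ along $\mathbf e_U$, at the point $W\mathbf e_T$, satisfies

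$$|d_U(W)-\pi\overline h_U|\le2\zeta.\tag{19}$$

At $W=\log c$, we have $e^{W\overline h_T}\le c^{1+1/m}\le3c/2$. Thus $\pi\ge1/3$ and $d_T(W)>1/4\ge\beta$. As $W\to\infty$, $\pi\to0$, and eventually $d_T(W)<\beta$. By continuity, $d_T(W)=\beta$ for some $W\ge\log c$.

At this $W$, (19) gives $\pi\ge1/(4m)$. By (17) and (19), every $U\ne T$ satisfies

$$-\beta<-2\zeta\le d_U(W)\le\beta-\frac1{8m^3}+4\zeta<\beta.$$

By convexity, the objective of (2) at any $\mathbf w$ exceeds its value at $W\mathbf e_T$ by at least $\sum_U(\beta|w_U|-d_U(W)w_U)$. This sum is nonnegative, and it vanishes only when $\mathbf w$ is a nonnegative multiple of $\mathbf e_T$. The objective is strictly convex along that ray, so $\widehat{\mathbf w}=W\mathbf e_T$ is the unique solution.

### C.3. Log-loss

*Proof of Theorem 5.* The features take values in $[0,2]$. Lemma 9 gives the complexity bound, and Appendix C.2 gives uniqueness.

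To bound $\Delta$, consider the model $W\mathbf e_{\mathcal X}$ with $W\ge\log c$. As in (18), its loss at any input is at most $ce^{-W}+\max_j2^{2n_j}e^{-W4^{-j}}$. This tends to zero as $W\to\infty$, so $\mathcal L^*=0$. At $W=\log(cm)$ it is at most $2/m\le2\beta$. Therefore

$$\Delta\le2\beta+2\beta\log(cm)\le3\beta\log c.$$

Now consider $\widehat{\mathbf w}=W\mathbf e_T$ and a point $x\notin T$ in a block $v$ of level $j$. We have $h_T(x,0)\le1$ and $h_T(x,\chi_v(T))=1+4^{-j}$, so the loss at $x$ is at least $W4^{-j}$. Hence

$$\mathcal L_{\mathcal D}(\widehat{\mathbf w})\ge\frac{\log c}m\,\Xi,\qquad\text{where }\Xi=\sum_j4^{-j}|X_j\setminus T|.$$

Each point is missed by the sample with probability $(1-1/m)^m\ge1/4$, so $\mathrm E[\Xi]\ge Kn/4$. These events are pairwise negatively correlated, so $\mathrm{Var}(\Xi)\le\sum_j16^{-j}|X_j|\le n$. By Chebyshev's inequality, $\Xi\ge Kn/8$ with probability at least $1-64/(K^2n)\ge0.99$. Finally, $n\ge(\log c)/256$ and $K\ge(\log\log c)/5$, which gives the stated lower bound. □
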